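# A Short Proof of the Iteration Complexity of Smoothed Proximal ALM for Nonconvex Problems with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Pu, and Luo showed that the smoothed proximal augmented Lagrangian method (ALM) finds an $\epsilon$-stationary solution of a smooth nonconvex problem with linear equality and convex inequality constraints in $\mathcal O(1/\epsilon^2)$ iterations. We give a short, self-contained proof of their theorem for the same range of parameters. The main step is to apply Carathéodory's theorem to the *difference* of two multiplier vectors, keeping its signs. This compares two solutions directly, even when their active sets differ. It yields one global inequality that replaces two local error bounds, a decomposition of a perturbation path, and a case analysis.

## 1. Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } Ax=b,\quad x\in\mathcal X=\{x\in\mathbb R^n \mid h_i(x)\le 0,\ i=1,\dots,\ell\}.\tag{1.1}$$

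Here $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, the functions $h_i$ are smooth and convex, and $f$ is smooth but need not be convex. Even without constraints, first-order methods need $\Omega(1/\epsilon^2)$ iterations in the worst case to reach $\epsilon$-stationarity [2]. Zhang, Pu, and Luo [17, Theorem 1] proved that a single-loop method attains this order on (1.1). Our purpose is to simplify the proof of that theorem.

### 1.1. Existing Algorithms for Problem (1.1)

**ALM, ADMM, and penalty methods.** Nonconvex analyses of ALM and ADMM such as [5, 14] need an unconstrained block of variables. The proximal-point penalty method of [8] does apply to (1.1), and takes $\tilde{\mathcal O}(1/\epsilon^{2.5})$ iterations.

**Smoothed proximal ALM.** Zhang and Luo introduced this method and proved the $\mathcal O(1/\epsilon^2)$ bound when $\mathcal X$ is a box [15] or a polyhedron [16]. The paper [17] treats nonlinear $h_i$ under the Slater condition and the constant rank constraint qualification (CRCQ). Later variants dualize the nonlinear constraints [11, 18]. Their $\mathcal O(1/\epsilon^2)$ results assume linear independence conditions, so they do not cover the theorem of [17].

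### 1.2. Error Bound Analysis

The difficult step in these works is a dual error bound. It controls the distance between the solutions of a proximal subproblem and of its Lagrangian relaxation.

The argument of [17] first proves a bound of Hölder type. It then perturbs $b$ along a segment, cuts the segment into finitely many pieces whose endpoints share a "basic set" of constraints, and adds up Lipschitz estimates over the pieces. The resulting bound holds near the stationary set, and a case analysis combines it with the Hölder bound. The whole proof uses more than twenty lemmas. The analyses in [11, 18] also combine a weak bound with a local strong one.

For twice continuously differentiable data, Lipschitz stability of solutions under constant rank conditions goes back to Liu [9] and to Ralph and Dempe [12]. Projections onto moving polyhedra are treated in [1]. We do not use these results.

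### 1.3. Our Contribution

We prove the theorem with four lemmas. Apart from elementary facts about smooth and convex functions, we use only the KKT theorem and Carathéodory's theorem. Two changes account for the saving.

1. **The path decomposition is removed.** If $\mu$ and $\bar\mu$ are multipliers at points $u$ and $x$, complementarity gives $(\bar\mu_i-\mu_i)(h_i(u)-h_i(x))\le0$ for each $i$. This inequality depends only on the signs of $\bar\mu-\mu$. It therefore survives when Carathéodory's theorem reduces $\bar\mu-\mu$ to a linearly independent support, and no common basic set is needed.
2. **The weak bound and the case analysis are removed.** We allow an extra term in the error bound, small enough for the potential function to absorb. The bound then holds at every iteration. Its proof needs no estimate on the equality multipliers.

The potential function is due to Zhang and Luo [15], and Lemmas 1 and 2 are condensed forms of estimates in [15, 17]. The extra term plays the role of one of the cases in [17, Appendix B]. Reduction to independent gradients is familiar from proofs of Hoffman's bound [4], and [17] applies it to each multiplier vector separately. We also use two standard devices: normalizing multipliers to show that they are bounded [3], and proving Lipschitz estimates by contradiction through difference quotients (see, e.g., [7]).

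## 2. Main Result

### 2.1. Notations

- $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices.
- $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$, and $\mathcal N(x)$ is the normal cone of $\mathcal X$ at $x$.
- $\Pi$ is the orthogonal projector onto $\mathrm{Null}(A)$. Its kernel is $\mathrm{Range}(A^T)$.
- $\mathcal I_x=\{i\mid h_i(x)=0\}$ is the active set at $x\in\mathcal X$.

### 2.2. Stationary Solution Set of Problem (1.1)

**Definition 1.** A point $x\in\mathcal X$ is an *$\epsilon$-stationary solution* if $\|Ax-b\|\le\epsilon$ and, for some $y\in\mathbb R^m$, the set $\nabla f(x)+A^Ty+\mathcal N(x)$ contains a vector of norm at most $\epsilon$. When this holds with $\epsilon=0$, we call $(x,y)$ a *KKT point* and write $x\in\mathcal X^*$.

### 2.3. The Smoothed Proximal ALM

Let

$$K(x,z;y)=f(x)+\langle y,Ax-b\rangle+\frac\gamma2\|Ax-b\|^2+\frac p2\|x-z\|^2 .$$

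**Algorithm 1** (Smoothed Proximal ALM [15, 17]). Fix $p,c,\alpha>0$, $\gamma\ge0$, and $0<\beta\le1$. Starting from $x^0,z^0\in\mathcal X$ and $y^0\in\mathbb R^m$, compute for $t=0,1,2,\dots$

$$\begin{aligned}
y^{t+1}&=y^t+\alpha(Ax^t-b),\\
x^{t+1}&=\mathcal P_{\mathcal X}\big(x^t-c\nabla_xK(x^t,z^t;y^{t+1})\big),\\
z^{t+1}&=z^t+\beta(x^{t+1}-z^t).
\end{aligned}$$

Since $\mathcal X$ is convex, all $x^t$ and $z^t$ lie in $\mathcal X$.

### 2.4. Assumptions

**Assumption 1.**

1. The set $\mathcal X$ is compact.
2. The gradient $\nabla f$ is $L_f$-Lipschitz on $\mathcal X$.
3. Each $h_i$ is convex and has an $L_h$-Lipschitz gradient.
4. (Slater) Some $x^\circ$ satisfies $Ax^\circ=b$ and $h_i(x^\circ)<0$ for all $i$.

In particular, $\underline f=\min_{\mathcal X}f$ is finite.

**Assumption 2.** For every $x^*\in\mathcal X^*$ and every $I\subseteq\mathcal I_{x^*}$, the rows of $A$ together with $\{\nabla h_i(x)\}_{i\in I}$ have constant rank for $x$ near $x^*$.

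The regularity hypothesis of [17] is Janin's CRCQ [6] on $\mathcal X^*$, which requires constant rank for every subfamily of the active constraint gradients. The one-line statement in [17] displays only the full family, but it is identified there with Janin's condition and is applied to subfamilies in [17, Appendix E.3]. Assumption 2 involves only the subfamilies that contain all rows of $A$, so CRCQ implies it. It is the relaxed CRCQ of Minchenko and Stakhovski [10].

The rank in Assumption 2 equals $\operatorname{rank}A+\operatorname{rank}\{\Pi\nabla h_i(x)\}_{i\in I}$. The assumption thus says that $\{\Pi\nabla h_i(x)\}_{i\in I}$ has constant rank near $x^*$.

We use two textbook facts [13, Sections 23 and 17].

**(F1) KKT theorem.** Under Assumption 1, for every $x\in\mathcal X$,

$$\mathcal N(x)=\Big\{\sum_i\mu_i\nabla h_i(x)\ \Big|\ \mu\ge0,\ \mu_ih_i(x)=0\text{ for all }i\Big\}.$$

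If also $Ax=b$, the normal cone of the feasible set of (1.1) at $x$ is $\mathcal N(x)+\mathrm{Range}(A^T)$. In particular, the KKT points of Definition 1 are the usual ones.

**(F2) Carathéodory's theorem.** If $w=\sum_{i=1}^\ell\theta_ig_i$ with $\theta_i\in\mathbb R$ and $g_i\in\mathbb R^n$, then $w=\sum_{i\in I}\lambda_ig_i$ for a possibly empty set $I$ such that $\{g_i\}_{i\in I}$ is linearly independent and $\lambda_i\theta_i>0$ for all $i\in I$. This is the conic form of the theorem, applied to the vectors $\theta_ig_i$.

### 2.5. Convergence Result

**Theorem 1** (Zhang, Pu, and Luo [17]). *Let Assumptions 1 and 2 hold, and let the parameters of Algorithm 1 satisfy*

$$p\ge3L_f,\qquad\gamma\ge0,\qquad c<\frac1{L_f+\gamma\|A\|^2+p},\qquad\alpha<\frac{c(p-L_f)^2}{4\|A\|^2}.\tag{2.1}$$

*There is $\beta'>0$, independent of the starting point, such that for every $\beta\in(0,\beta')$:*

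1. *all limit points of $\{(x^t,y^t)\}$ are KKT points of (1.1);*
2. *there is $C>0$ such that, for every $\epsilon>0$, some $x^t$ with $t\le\lceil C/\epsilon^2\rceil$ is an $\epsilon$-stationary solution.*

Assumptions 1 and 2 and condition (2.1) are in force from now on.

## 3. Convergence Analysis

### 3.1. The Potential Function

Put $\nu=p-L_f\ge 2p/3$ and $\kappa=1/(c\nu)$. On $\mathcal X$, the function $K(\cdot,z;y)$ is $\nu$-strongly convex and its gradient is $(1/c)$-Lipschitz. Define

$$d(y,z)=\min_{x\in\mathcal X}K(x,z;y),\qquad P(z)=\min_{x\in\mathcal X,\ Ax=b}\Big\{f(x)+\frac p2\|x-z\|^2\Big\},$$

and denote the unique minimizers by $x(y,z)$ and $\bar x(z)$, respectively. The potential function of [15] is

$$\phi(x,y,z)=K(x,z;y)-2d(y,z)+2P(z),\qquad\phi^t=\phi(x^t,y^t,z^t).$$

We have $K(x,z;y)\ge d(y,z)$ for $x\in\mathcal X$, and $P(z)=K(\bar x(z),z;y)\ge d(y,z)$. Hence

$$\phi^t\ge P(z^t)\ge\underline f.\tag{3.1}$$

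We write $u^t=x(y^{t+1},z^t)$ and measure progress by three residuals:

$$a_t=\|x^{t+1}-x^t\|,\qquad r_t=\|Au^t-b\|,\qquad s_t=\|x^{t+1}-z^t\|.$$

In the proofs of the lemmas of this section, we drop the index $t$ and write $x^+,y^+,z^+$ for the next iterate.

### 3.2. The Primal Error Bound and the Descent Lemma

**Lemma 1** (Primal Error Bound). *For all $t\ge0$, $\ \|x^{t+1}-u^t\|\le\|x^t-u^t\|\le\kappa a_t$.*

*Proof.* Let $T(w)=\mathcal P_{\mathcal X}(w-c\nabla_xK(w,z;y^+))$, so that $T(x)=x^+$ and $T(u)=u$. Up to a constant vector, the argument of the projection is

$$(1-cp)w-c\gamma A^TAw-c\nabla f(w).$$

By (2.1), the symmetric linear map formed by the first two terms has its eigenvalues in $[0,1-cp]$. So $T$ is Lipschitz on $\mathcal X$ with constant $1-cp+cL_f=1-c\nu$, and $\|x^+-u\|\le(1-c\nu)\|x-u\|$. This gives the first inequality. The second follows from $\|x-u\|\le a+(1-c\nu)\|x-u\|$. ∎

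**Lemma 2** (Descent). *For all $t\ge0$,*

$$\phi^t-\phi^{t+1}\ge\frac{a_t^2}{4c}+\alpha r_t^2+p\beta\Big((1-2\beta)s_t^2-2s_t\|u^t-\bar x(z^t)\|\Big).$$

*Proof.* We first change $x$ and $y$, with $z$ fixed. The dual step raises $K$ by $\alpha\|Ax-b\|^2$. The projected gradient step lowers $K$ by at least $a^2/(2c)$, because $\langle\nabla_xK(x,z;y^+),x^+-x\rangle\le-a^2/c$ and $\nabla_xK$ is $(1/c)$-Lipschitz. Also,

$$d(y,z)\le K(u,z;y)=d(y^+,z)-\alpha\langle Ax-b,Au-b\rangle .$$

Combining these estimates and completing the square gives

$$\phi(x,y,z)-\phi(x^+,y^+,z)\ge\frac{a^2}{2c}+\alpha r^2-\alpha\|A(x-u)\|^2\ge\frac{a^2}{4c}+\alpha r^2.\tag{3.2}$$

The last step uses Lemma 1 and $\alpha\|A\|^2\kappa^2\le1/(4c)$, which follows from (2.1).

Next we change $z$ by $\Delta=z^+-z=\beta(x^+-z)$, which has norm $\beta s$. This adds to $K(w,z;y^+)$ the affine function

$$q(w)=p\langle z-w,\Delta\rangle+\frac p2\|\Delta\|^2 .$$

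Since $\bar x(z)$ is feasible, $P(z^+)\le P(z)+q(\bar x(z))$. By strong convexity,

$$d(y^+,z^+)\ge d(y^+,z)+\min_{w\in\mathbb R^n}\Big\{\frac\nu2\|w-u\|^2+q(w)\Big\}=d(y^+,z)+q(u)-\frac{p^2\beta^2s^2}{2\nu}.$$

Therefore

$$\begin{aligned}
\phi(x^+,y^+,z)-\phi(x^+,y^+,z^+)&\ge-q(x^+)+2\big(q(u)-q(\bar x(z))\big)-\frac{p^2\beta^2s^2}{\nu}\\
&=p\beta s^2-\Big(\frac12+\frac p\nu\Big)p\beta^2s^2-2p\langle u-\bar x(z),\Delta\rangle .
\end{aligned}$$

Use $p/\nu\le3/2$ and the Cauchy–Schwarz inequality, and add (3.2). ∎

### 3.3. The Dual Error Bound

It remains to control $\|u^t-\bar x(z^t)\|$. The next lemma does this, and is proved in Section 4.

**Lemma 3** (Dual Error Bound). *There is $\sigma>0$ such that, for all $y\in\mathbb R^m$ and $z\in\mathcal X$,*

$$\|x(y,z)-\bar x(z)\|\le\sigma\|Ax(y,z)-b\|+\frac14\|x(y,z)-z\|.$$

### 3.4. Sufficient Decrease of Potential Function

**Lemma 4.** *Let $\beta'=\min\big\{\frac1{16},\frac{\alpha}{16p\sigma^2},\frac{c\nu^2}{4p}\big\}$. If $0<\beta\le\beta'$, then for all $t\ge0$,*

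$$\phi^t-\phi^{t+1}\ge\frac1{8c}a_t^2+\frac\alpha2r_t^2+\frac{p\beta}8s_t^2 .$$

*Proof.* Lemma 1 gives $\|u-z\|\le s+\kappa a$. By Lemma 3 and Young's inequality,

$$2s\|u-\bar x(z)\|\le2\sigma rs+\frac{s^2}2+\frac{\kappa as}2\le\frac34s^2+8\sigma^2r^2+\frac{\kappa^2a^2}2 .$$

Insert this in Lemma 2. The three bounds on $\beta$ give, in order, $1-2\beta-\frac34\ge\frac18$, $\ 8p\beta\sigma^2\le\frac\alpha2$, and $\frac12p\beta\kappa^2\le\frac1{8c}$. ∎

**Proof of Theorem 1.** Take $\beta'$ from Lemma 4. Summing that lemma over $t$ and using (3.1), we get

$$\sum_{t\ge0}\Big(\frac1{8c}a_t^2+\frac\alpha2r_t^2+\frac{p\beta}8s_t^2\Big)\le\phi^0-\underline f.\tag{3.3}$$

The projection step gives $\frac1c(x^t-x^{t+1})-\nabla_xK(x^t,z^t;y^{t+1})\in\mathcal N(x^{t+1})$. Hence the vector

$$v^{t+1}=\nabla f(x^{t+1})-\nabla f(x^t)+\frac1c(x^t-x^{t+1})-\gamma A^T(Ax^t-b)-p(x^t-z^t)$$

satisfies

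$$v^{t+1}\in\nabla f(x^{t+1})+A^Ty^{t+1}+\mathcal N(x^{t+1}).\tag{3.4}$$

By Lemma 1, both $\|Ax^t-b\|$ and $\|Ax^{t+1}-b\|$ are at most $r_t+\kappa\|A\|a_t$. Since $\|x^t-z^t\|\le a_t+s_t$, we also have

$$\|v^{t+1}\|\le\Big(L_f+\frac1c+p\Big)a_t+\gamma\|A\|\big(r_t+\kappa\|A\|a_t\big)+ps_t .$$

So (3.3) provides a constant $C>0$ with

$$\sum_{t\ge1}\big(\|v^t\|^2+\|Ax^t-b\|^2\big)\le C.$$

One of the first $\lceil C/\epsilon^2\rceil$ terms is at most $\epsilon^2$, which proves part 2. The terms also tend to zero, and $\mathcal N$ has a closed graph. Passing to the limit in (3.4) along a convergent subsequence of $\{(x^t,y^t)\}$ proves part 1. ∎

## 4. Proof of Dual Error Bound (Lemma 3)

Define

$$F(x,z,\mu)=\nabla f(x)+p(x-z)+\sum_i\mu_i\nabla h_i(x).$$

For $\mu\ge0$, the map $F(\cdot,z,\mu)$ is $\nu$-strongly monotone on $\mathcal X$, because the $h_i$ are convex. It is also Lipschitz on $\mathcal X$ with constant $L_f+p+L_h\sum_i\mu_i$. By (F1) and $\Pi A^T=0$, each of the points $x=x(y,z)$ and $x=\bar x(z)$ satisfies, with its own multiplier $\mu$,

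$$\Pi F(x,z,\mu)=0,\qquad\mu\ge0,\qquad\mu_ih_i(x)=0\ \text{ for all }i.\tag{4.1}$$

Suppose the lemma fails. Then for each integer $k\ge1$ there are $y_k\in\mathbb R^m$ and $z_k\in\mathcal X$ such that $u_k=x(y_k,z_k)$ and $x_k=\bar x(z_k)$ satisfy

$$\delta_k:=\|u_k-x_k\|>k\|Au_k-b\|+\frac14\|u_k-z_k\|.\tag{4.2}$$

Let $\mu^k$ and $\bar\mu^k$ be multipliers in (4.1) for $u_k$ and $x_k$, respectively, and put $e_k=(u_k-x_k)/\delta_k$. By compactness, we may pass to a subsequence along which

$$u_k\to u^*,\qquad x_k\to x^*,\qquad z_k\to z^*,\qquad e_k\to e.$$

Since $Ax_k=b$, (4.2) gives $\|Ae_k\|<1/k$. As $\delta_k$ is bounded, it follows that $\Pi e=e$ and $Au^*=Ax^*=b$.

**Step 1: the limits $u^*$ and $x^*$ coincide and are stationary.** We first show that $\{\mu^k\}$ is bounded. If it is not, divide (4.1) by $\|\mu^k\|$ and take a limit along a subsequence. This yields a nonzero $\mu\ge0$ with $\Pi\sum_i\mu_i\nabla h_i(u^*)=0$ and $\mu_ih_i(u^*)=0$ for all $i$. Since $x^\circ-u^*\in\mathrm{Null}(A)$, convexity gives the contradiction

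$$0=\sum_i\mu_i\langle\nabla h_i(u^*),x^\circ-u^*\rangle\le\sum_i\mu_ih_i(x^\circ)<0 .$$

The same argument at $x^*$ shows that $\{\bar\mu^k\}$ is bounded.

Along a further subsequence the multipliers converge, so both $u^*$ and $x^*$ satisfy (4.1) with $z=z^*$. At a feasible point, (4.1) is the optimality condition of the strongly convex problem defining $\bar x(z^*)$. Hence $u^*=x^*$, that is, $\delta_k\to0$. Now (4.2) forces $z^*=x^*$, and then (4.1) says that $x^*\in\mathcal X^*$.

**Step 2: reducing the difference of the multipliers.** Set

$$w_k=\frac{F(u_k,z_k,\mu^k)-F(x_k,z_k,\mu^k)}{\delta_k}.$$

Strong monotonicity gives $\langle w_k,e_k\rangle\ge\nu$. Lipschitz continuity and Step 1 show that $\{w_k\}$ is bounded. Since $\Pi F(u_k,z_k,\mu^k)=0=\Pi F(x_k,z_k,\bar\mu^k)$, we have

$$\Pi w_k=\sum_i\frac{\bar\mu_i^k-\mu_i^k}{\delta_k}\,\Pi\nabla h_i(x_k).$$

By complementarity, for each $i$,

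$$(\bar\mu_i^k-\mu_i^k)\big(h_i(u_k)-h_i(x_k)\big)=\bar\mu_i^kh_i(u_k)+\mu_i^kh_i(x_k)\le0 .$$

Moreover, if $i\notin\mathcal I_{x^*}$, then $\mu_i^k=\bar\mu_i^k=0$ for large $k$.

Apply (F2) to the sum above. Because signs are preserved, for large $k$ we obtain a set $I\subseteq\mathcal I_{x^*}$ and coefficients $\lambda_i^k$ such that $\{\Pi\nabla h_i(x_k)\}_{i\in I}$ is linearly independent and

$$\Pi w_k=\sum_{i\in I}\lambda_i^k\,\Pi\nabla h_i(x_k),\qquad\lambda_i^k\big(h_i(u_k)-h_i(x_k)\big)\le0\quad(i\in I).\tag{4.3}$$

There are finitely many index sets, so along a subsequence $I$ does not depend on $k$.

By Assumption 2 at $x^*$, the limit family $\{\Pi\nabla h_i(x^*)\}_{i\in I}$ is also linearly independent. The matrices with columns $\Pi\nabla h_i(x_k)$, $i\in I$, thus converge to a matrix of full column rank. Since $\{w_k\}$ is bounded, the coefficients $\lambda_i^k$ are bounded.

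**Step 3: the contradiction.** Since $\nabla h_i$ is Lipschitz, $\delta_k\to0$, and $e_k\to e$, we have

$$\langle\nabla h_i(x_k),e\rangle=\frac{h_i(u_k)-h_i(x_k)}{\delta_k}+o(1).$$

Take the inner product of the equation in (4.3) with $e=\Pi e$. Using the boundedness of $w_k$ and $\lambda_i^k$, and then the inequalities in (4.3), we get

$$\langle w_k,e\rangle=\sum_{i\in I}\lambda_i^k\langle\nabla h_i(x_k),e\rangle=\sum_{i\in I}\lambda_i^k\,\frac{h_i(u_k)-h_i(x_k)}{\delta_k}+o(1)\le o(1),$$

while $\langle w_k,e\rangle=\langle w_k,e_k\rangle+o(1)\ge\nu+o(1)$. This contradicts $\nu>0$. ∎

**Remark.** The last term of (4.2) was used only to show that $\|u_k-z_k\|\to0$. The same proof therefore gives $\rho,\sigma_s>0$ such that, for all $y\in\mathbb R^m$ and $z\in\mathcal X$,

$$\|x(y,z)-z\|\le\rho\quad\Longrightarrow\quad\|x(y,z)-\bar x(z)\|\le\sigma_s\|Ax(y,z)-b\|.$$

To see this, start from a sequence that violates the implication with $\rho=1/k$ and $\sigma_s=k$. Since $\|u^t-z^t\|\le s_t+\kappa a_t$, this also recovers the strong dual error bound of [17, Lemma 8].

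## References

[1] E. M. Bednarczuk and K. E. Rutkowski, *On Lipschitz continuity of projections onto polyhedral moving sets*, arXiv:1909.13715, 2019.

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[3] J. Gauvin, *A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming*, Math. Program., 12 (1977), pp. 136–138.

[4] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[5] M. Hong, D. Hajinezhad, and M.-M. Zhao, *Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks*, in Proc. 34th International Conference on Machine Learning, 2017.

[6] R. Janin, *Directional derivative of the marginal function in nonlinear programming*, in Sensitivity, Stability and Parametric Analysis, Springer, 1984, pp. 110–126.

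[7] D. Klatte and B. Kummer, *Nonsmooth Equations in Optimization*, Kluwer, 2002.

[8] Q. Lin, R. Ma, and Y. Xu, *Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization*, Comput. Optim. Appl., 82 (2022), pp. 175–224.

[9] J. Liu, *Sensitivity analysis in nonlinear programs and variational inequalities via continuous selections*, SIAM J. Control Optim., 33 (1995), pp. 1040–1060.

[10] L. Minchenko and S. Stakhovski, *On relaxed constant rank regularity condition in mathematical programming*, Optimization, 60 (2011), pp. 429–440.

[11] W. Pu, K. Sun, and J. Zhang, *Smoothed proximal Lagrangian method for nonlinear constrained programs*, arXiv:2408.15047, 2024.

[12] D. Ralph and S. Dempe, *Directional derivatives of the solution of a parametric nonlinear program*, Math. Program., 70 (1995), pp. 159–172.

[13] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

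[14] Y. Wang, W. Yin, and J. Zeng, *Global convergence of ADMM in nonconvex nonsmooth optimization*, J. Sci. Comput., 78 (2019), pp. 29–63.

[15] J. Zhang and Z.-Q. Luo, *A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization*, SIAM J. Optim., 30 (2020), pp. 2272–2302.

[16] J. Zhang and Z.-Q. Luo, *A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization*, SIAM J. Optim., 32 (2022), pp. 2319–2346.

[17] J. Zhang, W. Pu, and Z.-Q. Luo, *On the iteration complexity of smoothed proximal ALM for nonconvex optimization problem with convex constraints*, arXiv:2207.06304, 2022.

[18] L. Zhu and J. Li, *Nonconvex composite functional constraints via first-order augmented Lagrangian methods under local regularity*, arXiv:2607.08954, 2026.
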